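\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\TT}{\mathcal{T}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A density theorem for nonperiodic bunched sampling of multiband functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A function whose spectrum consists of $n$ bands of unit length can be recovered from suitable bunches of $n$ equally spaced samples, repeated periodically. We show that periodicity can be dropped. Suppose that the band centers are at least $N\geq 1$ apart modulo the reciprocal of the spacing within a bunch, and that the bunch centers are at least $4/N$ apart. Then the bunches form a stable sampling set if their centers have lower density greater than $1$, and an interpolation set if their centers have upper density less than $1$. These are Landau's necessary conditions with strict inequalities. The constant $4$ serves for any number of bands, however irregular the centers and however ill-conditioned the associated Vandermonde matrix, and it cannot be replaced by $1$. For the widest admissible bunches, the ratio of the stability constants is bounded independently of $n$. We also treat derivative samples, and Cartesian products in higher dimensions.
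\end{abstract}

\maketitle

\section{Introduction}

A signal with widely separated scales occupies only a small part of its frequency range. An efficient way to measure it is to take short bursts of closely spaced samples, which resolve the fast oscillations, and to repeat the bursts just often enough to follow the slow ones. In practice the positions of the bursts cannot always be chosen, so it is useful to know how much those positions matter.

Let $\BB(S)$ be the space of square-integrable functions with spectrum in $S$. A discrete set $X$ is a \emph{stable sampling set} for $\BB(S)$ if there are constants $A,B>0$ with
\begin{equation}\label{eq:stab}
A\|f\|^2\leq\sum_{y\in X}|f(y)|^2\leq B\|f\|^2\quad\text{for all }f\in\BB(S).
\end{equation}
It is an \emph{interpolation set} if every element of $\ell^2(X)$ is the restriction of some $f\in\BB(S)$. When $S$ is an interval and $X$ is separated, theorems of Beurling and Kahane show that these properties follow from the density conditions $D^-(X)>|S|$ and $D^+(X)<|S|$, respectively. Landau \cite{Landau} proved that the non-strict inequalities are necessary for general spectra. Already for two intervals, however, the strict inequalities are not sufficient; see \cite{OU} for these results.

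The theory for disconnected spectra therefore rests mostly on special sampling sets. These include periodic sets \cite{BK}, quasicrystals \cite{MM}, and sets constructed for a given union of intervals \cite{LS,KN}. Sharp bounds for the perturbation of the integers on such unions were found recently \cite{AA,ABM}. Building on \cite{EF}, Frederick \cite{Fred} studied $2M+1$ unit bands at spacing $N$ and their Cartesian powers. She sampled them in bunches of $2M+1$ points in each direction, centered on a lattice of spacing between $1/N$ and $1$. Periodicity reduces that problem to Vandermonde systems. Irregularly placed bunches were studied by Adcock, Gataric and Hansen \cite{AGH}, and a sharp density theorem for irregular derivative samples appears in \cite{GRS}. In one dimension both results concern a single band. Applied to the convex hull of the spectrum in \cite{Fred}, they require a density of bunches of order $N$, whereas Landau's bound is $1$.

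In this paper we ask whether the bunches of \cite{Fred} still work at Landau's rate when their centers are irregular. We prove that they do, provided that the centers are at least $4/N$ apart. A direct perturbation argument would need $N$ to be large in terms of the single-band stability constants of the centers and of the condition number of the Vandermonde matrix. Neither quantity enters our hypothesis. To our knowledge, no density theorem of this kind was known for a disconnected spectrum. The proof treats the bunch centers and the band centers symmetrically. After a change of variables, each contributes a Cauchy matrix whose size depends only on the separation.

The results are stated in \S\ref{sec:main}, together with lemmas on generating functions and on Cauchy and Vandermonde matrices. A reconstruction algorithm is given in \S\ref{sec:alg}, and the density theorems are deduced from it in \S\ref{sec:proof}. In \S\ref{sec:ex} we show that the separation $1/N$, which suffices for lattices, does not suffice in general.

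\subsection*{Notation}
We write $e(t)=e^{2\pi it}$, $\hat f(\xi)=\int f(x)e(-x\xi)\,dx$ and $\Omega=(-1/2,1/2)$. The space $\BB(S)$ consists of the $f\in L^2$ with $\hat f=0$ almost everywhere outside $S$; for bounded $S$ these functions are entire. Norms are $L^2$ norms, $\ell^2$ norms, or the corresponding operator norms. The \emph{separation} of a set is the infimum of the distances between its points. The densities $D^-(\Lambda)$ and $D^+(\Lambda)$ are the limits, as $R\to\infty$, of the infimum and the supremum over $x$ of $\#(\Lambda\cap[x,x+R))/R$. An entire function $G$ of exponential type is of \emph{sine type} if its zeros are simple and separated and $|G(x+iy)|e^{-\pi|y|}$ lies between two positive constants for all large $|y|$.

\section{Main results}\label{sec:main}

Fix $N\geq1$, $\delta>0$ and real numbers $a_1,\dots,a_n$ such that
\begin{equation}\label{eq:bands}
|a_k-a_m-\nu/\delta|\geq N\quad\text{whenever }\nu\in\ZZ\text{ and }(k-m,\nu)\neq(0,0).
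\end{equation}
This forces $\delta\leq1/(nN)$. For an infinite set $\Lambda\subset\RR$ of bunch centers, the spectrum and the sampling set are
\begin{equation}\label{eq:X}
S=\bigcup_{m=1}^n(a_m+\Omega),\qquad X=\{\lambda+s_q\mid\lambda\in\Lambda,\ 0\leq q<n\},\qquad s_q=\Big(q-\frac{n-1}2\Big)\delta.
\end{equation}
The spectrum of \cite{Fred} has $n=2M+1$ and centers $-MN,\dots,MN$. It satisfies \eqref{eq:bands} for every $0<\delta\leq1/((2M+1)N)$. Put
\[
\rho_m=\prod_{k\neq m}\sin\pi\delta(a_m-a_k).
\]

\begin{theorem}\label{thm:main}
Assume \eqref{eq:bands}, and let $\Lambda$ have separation $\sigma\geq4/N$.
\begin{enumerate}
\item[(i)] If $D^-(\Lambda)>1$, then the stability estimate \eqref{eq:stab} holds.
\item[(ii)] If $D^+(\Lambda)<1$, then every $g\in\ell^2(X)$ is the restriction of some $f\in\BB(S)$ with $A\|f\|^2\leq\|g\|^2$.
\item[(iii)] If $\Lambda$ is the zero set of a function of sine type, then both conclusions hold.
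\end{enumerate}
In each case there are $c,C>0$, depending only on $\Lambda$, such that one can take
\begin{equation}\label{eq:AB}
A=c\,n^{-2}\min_m\rho_m^2,\qquad B=Cn^2.
\end{equation}
When $\delta=1/(nN)$, one can take
\begin{equation}\label{eq:AB2}
A=cn,\qquad B=Cn.
\end{equation}
\end{theorem}

Since $D^\pm(X)=nD^\pm(\Lambda)$ and $|S|=n$, Landau's theorem shows that the number $1$ in (i) and (ii) is optimal. Part (iii) gives exponential Riesz bases for $L^2(S)$ and extends the Levin--Golovin theorem to these spectra. The hypotheses of (i) can hold only if $N>4$. For $N=8$, for example, they allow every set with separation at least $1/2$ and lower density above $1$, and such a set may have gaps of any fixed length. The product of sines in \eqref{eq:AB} is the one in Gautschi's bound \cite{Gautschi} for inverse Vandermonde matrices.

The separation hypothesis does not deteriorate as $\delta\to0$, and the limiting statement is also true.

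\begin{theorem}\label{thm:der}
Let the $a_m$ be at least $N\geq1$ apart, and let $\Lambda$ have separation $\sigma\geq4/N$. Then (i)--(iii) of Theorem \ref{thm:main} hold for the data $f^{(q)}(\lambda)$, $\lambda\in\Lambda$, $0\leq q<n$, in place of $f(\lambda+s_q)$. Here $A$ and $B$ depend on $\Lambda$ and on the $a_m$.
\end{theorem}

In dimension $d$, let $\Omega_{M,N}=\Omega^d+N\{-M,\dots,M\}^d$ be the spectrum of \cite{Fred}.

\begin{corollary}\label{cor:d}
Let $0<\delta\leq1/((2M+1)N)$. Suppose that $\Lambda_1,\dots,\Lambda_d\subset\RR$ have separation at least $4/N$ and lower density greater than $1$. Then
\[
X=(\Lambda_1\times\dots\times\Lambda_d)+\delta\{-M,\dots,M\}^d
\]
is a stable sampling set for $\BB(\Omega_{M,N})$. For $\delta=1/((2M+1)N)$, the ratio $B/A$ can be bounded in terms of $\Lambda_1,\dots,\Lambda_d$ alone.
\end{corollary}

For lattices, \cite{Fred} needs only $\sigma\geq1/N$. This condition already keeps the bunches from overlapping, but it is not enough in general.

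\begin{theorem}\label{thm:ex}
Let $d=M=1$. There are $N>1$ and a periodic set $\Lambda$, with separation greater than $1/N$ and density greater than $1$, such that a nonzero function in $\BB(\Omega_{1,N})$ vanishes on $\Lambda+\frac1{3N}\{-1,0,1\}$.
\end{theorem}

Thus the best constant in Theorem \ref{thm:main} is greater than $1$ and at most $4$. We do not determine it.

\subsection{Generating functions}

We use the Levin--Golovin theorem in the following form \cite[Lectures 22 and 23]{Levin}. If $G$ is of sine type with zero set $Z$, then $G$ and its derivatives are bounded on $\RR$, $\inf_{\zeta\in Z}|G'(\zeta)|>0$, and
\begin{equation}\label{eq:LG}
r\longmapsto\sum_{\zeta\in Z}r_\zeta\frac{G(z)}{z-\zeta}
\end{equation}
is an isomorphism of $\ell^2(Z)$ onto $\BB(\Omega)$. The series also converges locally uniformly.

Call a pair of sets $\Gamma\subset Z$, with $\Gamma\subset\RR$ and $Z\subset\CC$, \emph{$\sigma$-admissible} if for every $\gamma\in\Gamma$
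\begin{equation}\label{eq:adm}
\inf_{\zeta\in Z\setminus\{\gamma\}}|\gamma-\zeta|\geq\sigma,\qquad
\sum_{\zeta\in Z\setminus\{\gamma\}}|\gamma-\zeta|^{-2}\leq3.3\,\sigma^{-2}.
\end{equation}
Since $\pi^2/3<3.3$, this holds when $Z=\Gamma$ has separation at least $\sigma$. The next lemma is a variant of Seip's method of removing or adding points to obtain a Riesz basis \cite{Seip}.

\begin{lemma}\label{lem:G}
Let $\Lambda\subset\RR$ have separation $\sigma>0$. If $D^-(\Lambda)>1$ or $D^+(\Lambda)<1$, there is a function $G$ of sine type, real on $\RR$, whose zero set $Z$ has the following property. In the first case $Z\subset\Lambda$. In the second case $\Lambda\subset Z$, and this pair is $\sigma$-admissible.
\end{lemma}

\begin{proof}
Choose an integer $L\geq2$ so that every interval $I_p=[pL,(p+1)L)$ contains at least $L+2$ points of $\Lambda$ in the first case, and at most $L-2$ in the second. We build a real multiset $Y$, one interval at a time. In the first case $Y\cap I_p$ is a subset of $\Lambda\cap I_p$. In the second it consists of $\Lambda\cap I_p$ together with some integers of $I_p$, each added twice; let $E$ be the set of all these integers. In either case we are free to make $\#(Y\cap I_p)-L$ lie in $\{1,2\}$ or in $\{-2,-1\}$.

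Let $\psi(t)=\#(Y\cap[0,t))-t$ for $t\geq0$ and $\psi(t)=-\#(Y\cap[t,0))-t$ for $t<0$. Put $\Psi(t)=\int_0^t\psi$. We claim that $\psi$ and $\Psi$ can be kept bounded.

For $p=0,1,\dots$, set $\tau_p=-(L+5)$ if $\Psi(pL)>0$, and $\tau_p=L+5$ otherwise. On $I_p$ choose $\{-2,-1\}$ if $\psi(pL)>\tau_p$, and $\{1,2\}$ otherwise. Then $|\psi(pL)|\leq L+7$, and $|\psi-\psi(pL)|\leq L+2$ on $I_p$. Once $\tau_p$ has been constant for $2L+12$ steps, we have $|\psi(pL)-\tau_p|\leq2$ until $\tau_p$ next changes. During this time $\psi$ has the sign of $\tau_p$, so $\Psi$ moves towards zero. Since $\tau_p$ changes only when $\Psi$ passes through zero, $\Psi$ is bounded on $[0,\infty)$. The negative half-line is treated in the same way.

Let $G_0(z)=\lim_{R\to\infty}\prod_{t\in Y,\,|t|<R}(1-z/t)$, with the factor $z$ for $t=0$. Because $\psi$ is bounded, this is an entire function of order at most one. For $\pm\operatorname{Im}z>0$, two integrations by parts give
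\[
\frac{G_0'(z)}{G_0(z)}=\mp\pi i+2\int_\RR\frac{\Psi(t)}{(z-t)^3}\,dt.
\]
The last term is the derivative of $-\int\Psi(t)(z-t)^{-2}dt$, which is bounded for $|\operatorname{Im}z|\geq1$. Hence $\log|G_0(z)|=\pi|\operatorname{Im}z|+O(1)$ there.

In the first case take $G=G_0$. In the second take
\[
G(z)=G_0(z)\prod_{\mu\in E}\Big(1+\frac{T^2}{(z-\mu)^2}\Big),
\]
which has the zero set $\Lambda\cup(E+iT)\cup(E-iT)$ and is again of order at most one. The product is bounded above and below for $|\operatorname{Im}z|\geq2T$. The new zeros contribute $O(1/T)$ to the sum in \eqref{eq:adm}, so the pair is admissible for large $T$. In both cases the Phragm\'en--Lindel\"of principle shows that $G$ is bounded in horizontal strips, and hence of exponential type.
\end{proof}

\subsection{Cauchy matrix estimates}

For a $\sigma$-admissible pair $\Gamma\subset Z$ and $\gamma,\gamma'\in\Gamma$, define the entire functions
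\[
\Pi_\gamma(s)=\prod_{\zeta\in Z\setminus\{\gamma\}}\Big(1+\frac s{\gamma-\zeta}\Big)e^{-s/(\gamma-\zeta)},\qquad
W(s)_{\gamma\gamma'}=\Pi_\gamma(s)\,\frac{s}{\gamma-\gamma'+s}.
\]
If $Z$ is the zero set of an entire function $G$ of exponential type with simple zeros, Hadamard's factorization gives
\begin{equation}\label{eq:Had}
\frac{G(\gamma+s)}{\gamma+s-\gamma'}=G'(\gamma)\,e^{w_\gamma s}\,W(s)_{\gamma\gamma'},\qquad w_\gamma=\frac{G''(\gamma)}{2G'(\gamma)}.
\end{equation}
The numbers $G'(\gamma)$ and $w_\gamma$ reflect the irregularity of $Z$, while the next lemma shows that $W$ is controlled by $\sigma$ alone. To first order in $s$, \eqref{eq:Had} is Calogero's description of differentiation on a set of nodes \cite{Calogero}. Put
\[
\kappa_1=\pi,\qquad\kappa_2=5,\qquad\kappa_3=10,\qquad\kappa_p=2.4\,p\,(9.2/p)^{p/2}\quad(p\geq4).
\]

\begin{lemma}\label{lem:W}
The matrix $W(s)=\sum_{p\geq0}W_ps^p$ is an entire function with values in the bounded operators on $\ell^2(\Gamma)$. Moreover $W_0=I$ and $\|W_p\|\leq\kappa_p\sigma^{-p}$ for $p\geq1$.
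\end{lemma}

\begin{proof}
By scaling we may assume $\sigma=1$. Let $H_j$ be the matrix with zero diagonal and off-diagonal entries $(\gamma-\gamma')^{-j}$. The Hilbert inequality of Montgomery and Vaughan \cite{MV} states that $\|H_1\|\leq\pi$. Schur's test and \eqref{eq:adm} give $\|H_j\|\leq3.3$ for $j\geq2$.

For all complex $z$ we have $|1+z|^2\leq\exp(2\operatorname{Re}z+|z|^2)$, that is, $|(1+z)e^{-z}|\leq e^{|z|^2/2}$. Also $|e^{-z}|\leq e^{1/2}e^{|z|^2/2}$. For $|s|=r$ and $b=\gamma-\gamma'\neq0$, it follows that
\[
|\Pi_\gamma(s)|\leq e^{1.65r^2},\qquad\Big|\frac{\Pi_\gamma(s)}{1+s/b}\Big|\leq e^{1/2}e^{1.65r^2}.
\]
Now use the identity $s/(b+s)=s/b-(s/b)^2/(1+s/b)$, and apply Schur's test to the contribution of the last term. This gives
\[
\|W(s)\|\leq(1+\pi r+3.3\,e^{1/2}r^2)\,e^{1.65r^2}.
\]
So $W$ is entire, and $\|W(s)\|\leq9.6\,r^2e^{1.65r^2}$ for $r\geq1$. Cauchy's estimate with $r=\sqrt p/2$ proves the bound for $p\geq4$, since $4e^{0.825}<9.2$.

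For the first coefficients, let $D_j$ be the diagonal matrix with entries $\sum_{\zeta\neq\gamma}(\gamma-\zeta)^{-j}$, so that $\|D_j\|\leq3.3$ for $j\geq2$. Near $s=0$,
\[
W(s)=\big(I-\tfrac12D_2s^2+\tfrac13D_3s^3+\cdots\big)\big(I+H_1s-H_2s^2+H_3s^3-\cdots\big).
\]
Hence $W_0=I$, $\|W_1\|\leq\pi$, $\|W_2\|\leq4.95$ and $\|W_3\|\leq3.3+1.65\pi+1.1<10$.
\end{proof}

\subsection{Vandermonde matrix estimates}

Let $V=(e(a_ms_q))_{q,m}$. Define a matrix $\beta$ and functionals $\LL_m$ by
\[
P_m(\xi)=\prod_{k\neq m}\sin\pi\delta(\xi-a_k)=\sum_{q=0}^{n-1}\beta_{mq}\,e(\xi s_q),\qquad\LL_m[F]=\sum_{q=0}^{n-1}\beta_{mq}F(s_q).
\]
Then $\LL_m[e(\xi s)]=P_m(\xi)$, where $\LL_m$ acts in the variable $s$. In particular $\beta V=\diag(\rho_m)$, so $\beta$ is invertible. Set
\[
v_k=\pi\delta\sum_{m\neq k}\cot\pi\delta(a_k-a_m),\qquad t_k=\frac{v_k}{2\pi i}.
\]
The next lemma says that the $\LL_m$ read the amplitude of the $k$th band near the imaginary point $t_k$, rather than near $0$.

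\begin{lemma}\label{lem:U}
There are $n\times n$ matrices $U_p$, with $U_0=I$ and $\|U_p\|\leq\kappa_pN^{-p}$ for $p\geq1$, such that for every entire function $h(s)=\sum_ph_ps^p$
\begin{equation}\label{eq:L}
\LL_m\big[e(a_ks)\,h(s-t_k)\big]=\rho_k\sum_{p\geq0}\frac{p!}{(2\pi i)^p}\,(U_p)_{km}\,h_p.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:bands}, the zero set $\{a_m+\nu/\delta\}$ of $P(\xi)=\prod_m\sin\pi\delta(\xi-a_m)$ has separation at least $N$. Let $\widetilde\Pi$ and $\widetilde W$ be the functions of the previous subsection when $\Gamma=Z$ is this set, indexed by the pairs $(m,\nu)$. Hadamard's factorization gives
\[
P(a_k+\eta)=\pi\delta\rho_k\,\eta\,e^{v_k\eta}\,\widetilde\Pi_{(k,0)}(\eta).
\]
Therefore
\[
e^{-v_k\eta}P_m(a_k+\eta)=\rho_kU(\eta)_{km},\qquad\text{where}\quad U(\eta)_{km}=\widetilde\Pi_{(k,0)}(\eta)\,\frac{\pi\delta\eta}{\sin\pi\delta(a_k-a_m+\eta)}.
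\]
The left side equals $\LL_m[e(a_ks)\,e(\eta(s-t_k))]$. Write $U(\eta)=\sum_pU_p\eta^p$, so that $U_0=I$. Comparing powers of $\eta$ proves \eqref{eq:L} for monomials, and hence for entire $h$.

The partial fraction expansion of the cosecant shows that
\[
U(\eta)_{km}=\sum_{\nu\in\ZZ}(-1)^\nu\,\widetilde W(\eta)_{(k,0),(m,\nu)},
\]
uniformly on $|\eta|=N/2$. For $x\in\CC^n$, let $x^J$ have the entries $J^{-1/2}(-1)^\nu x_m$ for $1\leq\nu\leq J$, and zero otherwise. Then $\|x^J\|=\|x\|$. The entry $\widetilde W(\eta)_{(k,\nu'),(m,\nu)}$ depends on $\nu,\nu'$ only through $\nu-\nu'$. Hence $\langle\widetilde W(\eta)x^J,y^J\rangle$ is a Fej\'er mean of the series for $\langle U(\eta)x,y\rangle$, and converges to it uniformly on that circle as $J\to\infty$. Taking Taylor coefficients gives $\|U_p\|\leq\|\widetilde W_p\|$, and Lemma \ref{lem:W} applies.
\end{proof}

\section{Reconstruction algorithm}\label{sec:alg}

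Let $G$ be of sine type and real on $\RR$, with zero set $Z$, and let $\Gamma\subset Z$ be $\sigma$-admissible. The numbers $w_\gamma$ in \eqref{eq:Had} are then real and bounded. The $t_k$ are purely imaginary, so the numbers
\[
\theta_{k\gamma}=e(a_k\gamma)\,e^{-w_\gamma t_k}
\]
have modulus one. Let $\Theta$ be the unitary operator of multiplication by $\theta_{k\gamma}$ on $\CC^n\otimes\ell^2(\Gamma)$, and define
\begin{equation}\label{eq:T}
\TT=\sum_{p\geq0}\frac{p!}{(2\pi i)^p}\,(U_p^{\mathsf T}\otimes I)\,\Theta\,(I\otimes W_p).
\end{equation}

\begin{theorem}\label{thm:alg}
Assume \eqref{eq:bands} and $N\sigma\geq4$. Given square-summable data $g(\gamma+s_q)$, $\gamma\in\Gamma$, $0\leq q<n$, proceed as follows.
\begin{description}
\item[Step 1] Compute $b_{m\gamma}=G'(\gamma)^{-1}\LL_m[e^{-w_\gamma s}g(\gamma+s)]$.
\item[Step 2] Solve $\TT u=b$ by the iteration $u\mapsto u+\Theta^{-1}(b-\TT u)$.
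\item[Step 3] For $1\leq k\leq n$, set $\displaystyle h_k(z)=\rho_k^{-1}\sum_{\gamma\in\Gamma}u_{k\gamma}\frac{G(z)}{z-\gamma}$.
\item[Step 4] Set $f(x)=\sum_{k=1}^nh_k(x-t_k)\,e(a_kx)$.
\end{description}
Each iteration in Step 2 multiplies the norm of the error by at most $4/5$. The function $f$ belongs to $\BB(S)$, agrees with $g$ at all the points $\gamma+s_q$, and satisfies
\begin{equation}\label{eq:fbound}
\|f\|^2\leq C_G\,\|\beta\|^2\max_k\big(e^{|v_k|}\rho_k^{-2}\big)\,\|g\|^2,
\end{equation}
where $C_G$ depends only on $G$. If $Z=\Gamma$, no other function in $\BB(S)$ takes these values.
\end{theorem}

\begin{proof}
The term $p=0$ in \eqref{eq:T} is $\Theta$. Since $2\pi N\sigma>25$, Lemmas \ref{lem:W} and \ref{lem:U} give
\[
\|\TT-\Theta\|\leq\sum_{p\geq1}\frac{p!\,\kappa_p^2}{25^p}.
\]
The first four terms are less than $0.395$, $0.081$, $0.039$ and $0.16$. For $p\geq4$, the ratio of term $p+1$ to term $p$ is $0.368\,(p/(p+1))^{p-2}<0.368$. Thus
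\begin{equation}\label{eq:small}
\|\TT-\Theta\|\leq0.515+\frac{0.16}{0.632}<\frac45.
\end{equation}
This proves the convergence claim, and shows that $\TT$ is invertible with $\|\TT^{-1}\|\leq5$.

Now let $u=(u_k)_{k=1}^n\in\CC^n\otimes\ell^2(\Gamma)$ be arbitrary, and let $f_u$ be the function produced by Steps 3 and 4. By \eqref{eq:LG}, $h_k\in\BB(\Omega)$ and $\|h_k\|\leq C|\rho_k|^{-1}\|u_k\|$, with $C$ depending only on $G$. Translation by $t_k$ multiplies $\hat h_k(\xi)$ by $e^{-v_k\xi}$, and the bands are disjoint. So $f_u\in\BB(S)$ and
\begin{equation}\label{eq:fu}
\|f_u\|^2\leq C^2\max_k\big(e^{|v_k|}\rho_k^{-2}\big)\|u\|^2.
\end{equation}
Applying \eqref{eq:Had} with $s-t_k$ in place of $s$, we obtain
\[
\frac{e^{-w_\gamma s}f_u(\gamma+s)}{G'(\gamma)}=\sum_{k=1}^n\frac{\theta_{k\gamma}}{\rho_k}\,e(a_ks)\,\big(W(s-t_k)u_k\big)_\gamma.
\]
Apply $\LL_m$ to both sides, using \eqref{eq:L} with $h(s)=(W(s)u_k)_\gamma$. The result is
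\[
\frac{\LL_m[e^{-w_\gamma s}f_u(\gamma+s)]}{G'(\gamma)}=\sum_{p\geq0}\frac{p!}{(2\pi i)^p}\sum_{k=1}^n(U_p)_{km}\,\theta_{k\gamma}\,(W_pu_k)_\gamma=(\TT u)_{m\gamma}.
\]
In other words, Step 1 sends the samples of $f_u$ to $\TT u$. Step 1 is injective because $\beta$ is invertible. Hence $f_u$ agrees with $g$ if and only if $\TT u=b$.

Since $|s_q|\leq1/2$, and $w_\gamma$ and $1/G'(\gamma)$ are bounded, we have $\|b\|\leq C'\|\beta\|\,\|g\|$, with $C'$ depending only on $G$. Together with \eqref{eq:fu} and $\|\TT^{-1}\|\leq5$, this proves \eqref{eq:fbound}.

Finally, every $f\in\BB(S)$ has the form $\sum_kc_k(x)e(a_kx)$ with $c_k\in\BB(\Omega)$. If $Z=\Gamma$, expanding $c_k(z+t_k)$ as in \eqref{eq:LG} shows that $f=f_u$ for some $u$. Uniqueness follows from the invertibility of $\TT$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\begin{proof}
We first choose $G$, in a way that depends only on $\Lambda$. In case (i), take $G$ from Lemma \ref{lem:G} and $\Gamma=Z\subset\Lambda$. In case (ii), take $G$ from the same lemma and $\Gamma=\Lambda$. In case (iii), take the given function and $\Gamma=Z=\Lambda$. In this last case $\overline{G(\bar z)}/G(z)$ is zero-free, of exponential type, and bounded outside a strip. It is therefore constant, and a multiple of $G$ is real on $\RR$.

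Theorem \ref{thm:alg} now gives the interpolation statements. When $Z=\Gamma$, it shows that every $f\in\BB(S)$ is the output of the algorithm applied to its own samples, so \eqref{eq:fbound} gives the lower bound in \eqref{eq:stab}. In all cases we may take
\begin{equation}\label{eq:A}
A=C_G^{-1}\|\beta\|^{-2}\min_k\big(e^{-|v_k|}\rho_k^2\big).
\end{equation}

For the upper bound, write $f=\sum_kc_k(x)e(a_kx)$ with $c_k\in\BB(\Omega)$. Then
\[
f(\lambda+s_q)=\sum_{p\geq0}\frac{s_q^p}{p!}\sum_{k=1}^nV_{qk}\,e(a_k\lambda)\,c_k^{(p)}(\lambda).
\]
The Plancherel--P\'olya and Bernstein inequalities give $\sum_\lambda|c_k^{(p)}(\lambda)|^2\leq C_\sigma\pi^{2p}\|c_k\|^2$. Since $|s_q|\leq1/2$, we may take $B=C_\sigma e^\pi\|V\|^2$.

It remains to estimate these constants. Clearly $\|V\|\leq n$. Since $|P_m|\leq1$ on $\RR$, Parseval's identity shows that each row of $\beta$ has norm at most $1$, so $\|\beta\|^2\leq n$. In the sum defining $v_k$, reduce the differences $x=a_k-a_m$ modulo $1/\delta$ to $|x|\leq1/(2\delta)$. For $0<x\leq1/(2\delta)$ we have $0\leq\pi\delta\cot\pi\delta x\leq1/x$. By \eqref{eq:bands}, the positive terms and the negative terms each have total size at most $(1+\log n)/N$. Hence $e^{|v_k|}\leq en$, and \eqref{eq:AB} follows.

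If $\delta=1/(nN)$, then \eqref{eq:bands} forces the $a_m$ to be equally spaced modulo $1/\delta$. Consequently $v_k=0$, the $|\rho_k|$ have a common value $\rho$, and $V^*V=nI$. Thus $\|V\|^2=n$ and $\|\beta\|^2=\rho^2/n$, which gives \eqref{eq:AB2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:der}]
Replace the earlier definitions by
\[
P_m(\xi)=\prod_{k\neq m}(\xi-a_k),\quad\rho_m=P_m(a_m),\quad v_k=\sum_{m\neq k}\frac1{a_k-a_m},\quad\LL_m[F]=P_m\Big(\frac1{2\pi i}\frac d{ds}\Big)F\Big|_{s=0}.
\]
Again $\LL_m[e(\xi s)]=P_m(\xi)$. By \eqref{eq:Had} for the polynomial $\prod_m(\xi-a_m)$, we have $e^{-v_k\eta}P_m(a_k+\eta)=\rho_kU(\eta)_{km}$, where $U$ is the matrix $W$ of the finite set $\{a_1,\dots,a_n\}$. So Lemma \ref{lem:U} holds, and so do \eqref{eq:small}, \eqref{eq:fu} and the identity for $\TT u$.

The $P_m$ form a basis for the polynomials of degree less than $n$, and the $w_\gamma$ are bounded. Hence Step 1 maps $(f^{(q)}(\gamma))_{0\leq q<n}$ to $(b_{m\gamma})_m$ by an invertible matrix whose norm is bounded uniformly in $\gamma$. The lower bound and the interpolation statements follow as before. The upper bound follows from the Plancherel--P\'olya and Bernstein inequalities.
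\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:d}]
The space $\BB(\Omega_{M,N})$ is the Hilbert tensor product of $d$ one-dimensional spaces, and restriction to $X$ is the tensor product of the $d$ sampling operators. The constants in Theorem \ref{thm:main} therefore multiply.
\end{proof}

\section{Proof of Theorem \ref{thm:ex}}\label{sec:ex}

We look for a trigonometric polynomial that vanishes on the bunches and has no frequencies between the bands. This leads to four real linear equations in four unknowns, and we show that their determinant changes sign.

\subsection{A limiting determinant}
Let $O$ be analytic and zero-free on the closed unit disk, and write
\[
e^{ix}O(e^{ix})=\alpha(x)e^{i\varphi(x)},\qquad\alpha>0,\qquad\varphi(x+2\pi)=\varphi(x)+2\pi.
\]
Let $h_1,\dots,h_4$ be the functions $\cos(x/2)$, $\sin(x/2)$, $\cos(3x/2)$, $\sin(3x/2)$. Let $u_1,\dots,u_4$ be the products of $\cos\varphi$ or $\sin\varphi$ with $\cos(x/2)$ or $\sin(x/2)$, in a fixed order. Put
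\[
D(O)=\det\Big(\int_0^{2\pi}\alpha^3\varphi'\,u_ih_j\,dx\Big)_{i,j}.
\]
Consider the connected family
\[
O(z)=\prod_{l=1}^4(1-rze^{-ix_l})^{-1/4},\qquad0<r<1,\quad0<x_1<\dots<x_4<2\pi.
\]
For these functions $\varphi'(x)=\frac12+\frac18\sum_lp_r(x-x_l)>0$, where $p_r$ is the Poisson kernel with mean $1$. We claim that $D$ takes both signs on this family.

Fix the $x_l$ and let $r\to1$. Then $\varphi(x_l)\to\varphi_l=x_l/2+\pi l/4+\mathrm{const}$. For $x=x_l+(1-r)y$ with $y$ fixed,
\[
(1-r)^{3/4}\alpha^3\to c_l(1+y^2)^{-3/8},\qquad\varphi\to\varphi_l+\tfrac14\arctan y,\qquad\varphi'\,dx\to\frac{dy}{4(1+y^2)},
\]
where $c_l>0$. Moreover, $\varphi'dx$ has mass $2\pi$, and $(1-r)^{3/4}\alpha^3$ is bounded and is uniformly small where all the $|x-x_l|/(1-r)$ are large. Since $\arctan y$ is odd, the measures $(1-r)^{3/4}\alpha^3\varphi'e^{i\varphi}dx$ converge weakly to a sum of point masses $c_l'e^{i\varphi_l}$ at the $x_l$, with $c_l'>0$. Thus $(1-r)^3D$ tends to a positive multiple of
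\[
\det(h_j(x_l))\,\det(u_i(x_l)),
\]
where $u_i(x_l)$ is evaluated with $\varphi=\varphi_l$.

The first factor is a Vandermonde determinant, equal to a nonzero constant times $\prod_{l<l'}\sin((x_{l'}-x_l)/2)$, so its sign is fixed. Write $x_{ll'}=x_l-x_{l'}$ and $\varphi_{ll'}=\varphi_l-\varphi_{l'}$. Up to a fixed sign, the second factor is
\[
\sin\varphi_{12}\sin\varphi_{34}\sin\frac{x_{13}}2\sin\frac{x_{24}}2-\sin\varphi_{13}\sin\varphi_{24}\sin\frac{x_{12}}2\sin\frac{x_{34}}2.
\]
This equals $t^2/4+O(t^3)$ for $(x_l)=t(1,2,3,4)$, and $-7t^2/4+O(t^3)$ for $(x_l)=t(1,6,7,12)$. The claim follows by taking $t$ small and then $r$ close to $1$.

Join two members of the family with opposite signs of $D$ by a path, and replace each function on the path by its Taylor polynomial of a fixed high degree. By compactness we obtain a path of \emph{polynomials} $O$, zero-free on the closed disk and with $\varphi'>0$, such that $D$ has opposite signs at the two ends.

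\subsection{The sampling set}
Let $K$ be a large even integer, and put $k=K-2$ and $\varepsilon=2\pi/(3K)$. For $O$ on the path, define
\[
R(x)=\alpha(x)\cos\big(Kx/2-\varphi(x)\big),\qquad Q(x)=R(x-\varepsilon)R(x)R(x+\varepsilon).
\]
For large $K$, $R$ is a real trigonometric polynomial of degree $k/2$, and $0<\varphi'<K/2$ along the whole path. So $R$ has exactly $k$ zeros in a period, and consecutive zeros are more than $2\pi/K$ apart.

Expanding the product gives $8Q=2\operatorname{Re}(\Phi e^{iKx/2}+\Phi_3e^{3iKx/2})$, where $\Phi$ and $\Phi_3$ are trigonometric polynomials whose degrees are bounded independently of $K$. With $\chi=\alpha e^{-i\varphi}$,
\begin{align*}
\Phi(x)&=\chi(x-\varepsilon)\chi(x)\chi(x+\varepsilon)\sum_{q=-1}^1e^{-2\pi iq/3}e^{2i\varphi(x+q\varepsilon)}\\
&=2\sqrt3\,\varepsilon\,\alpha^3\varphi'e^{-i\varphi}+O(\varepsilon^2).
\end{align*}

Let $h$ be a real linear combination of $h_1,\dots,h_4$. The frequencies of $F=Qh$ are half-integers of modulus at most $K+(k-1)/2$. All such half-integers have the form
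\begin{equation}\label{eq:freq}
mK+j,\qquad m\in\{-1,0,1\},\quad|j|\leq(k-1)/2,
\end{equation}
except for the four numbers $\pm K/2\pm1/2$. For large $K$, these four are absent from $F$ exactly when
\[
\int_0^{2\pi}\Phi\,h\cos(x/2)\,dx=\int_0^{2\pi}\Phi\,h\sin(x/2)\,dx=0.
\]
These are four real equations for $h$. After division by $(2\sqrt3\,\varepsilon)^4$, their determinant tends to $D(O)$, up to a fixed sign, as $K\to\infty$. For a fixed large $K$ the determinant is continuous along the path and has opposite signs at the ends, so it vanishes for some $O$. We obtain a nonzero $F$ whose frequencies are of the form \eqref{eq:freq}, and which vanishes at $x$ and $x\pm\varepsilon$ whenever $R(x)=0$.

Finally, choose $T\in(k-1,k)$ and put
\[
N=K/T,\qquad\Lambda=\{\lambda\in\RR\mid R(2\pi\lambda/T)=0\}.
\]
Then $N>1$, and $\Lambda$ has density $k/T>1$ and separation greater than $T/K=1/N$. The frequencies $mN+j/T$ of $F(2\pi x/T)$ lie in the open set $\Omega_{1,N}$, because $|j|/T<1/2$. Multiplying this function by a nonzero Schwartz function with sufficiently small spectrum gives a nonzero element of $\BB(\Omega_{1,N})$. Since $T\varepsilon/(2\pi)=1/(3N)$, it vanishes on $\Lambda+\frac1{3N}\{-1,0,1\}$. \qed

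\begin{thebibliography}{99}

\bibitem{ABM} E. Abakumov, Yu. Belov and M. Mironov, \emph{On the Paley--Wiener constant for bounded spectra}, arXiv:2612.02932.

\bibitem{AGH} B. Adcock, M. Gataric and A. C. Hansen, \emph{Density theorems for nonuniform sampling of bandlimited functions using derivatives or bunched measurements}, J. Fourier Anal. Appl. 23 (2017); arXiv:1411.0300.

\bibitem{AA} T. Alemany and O. Asipchuk, \emph{Sharpness of the Kadec'-type theorem for the union of intervals}, arXiv:2611.33606.

\bibitem{BK} L. Bezuglaya and V. Katsnelson, \emph{The sampling theorem for functions with limited multi-band spectrum I}, Z. Anal. Anwendungen 12 (1993), 511--534.

\bibitem{Calogero} F. Calogero, \emph{Matrices, differential operators, and polynomials}, J. Math. Phys. 22 (1981), 919--934.

\bibitem{EF} B. Engquist and C. Frederick, \emph{Nonuniform sampling and multiscale computation}, Multiscale Model. Simul. 12 (2014), 1890--1901.

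\bibitem{Fred} C. Frederick, \emph{An $L^2$-stability estimate for periodic nonuniform sampling in higher dimensions}, arXiv:1611.00600.

\bibitem{Gautschi} W. Gautschi, \emph{How (un)stable are Vandermonde systems?}, in Asymptotic and Computational Analysis, Dekker, 1990, 193--210.

\bibitem{GRS} K. Gr\"ochenig, J. L. Romero and J. St\"ockler, \emph{Sharp results on sampling with derivatives in shift-invariant spaces and multi-window Gabor frames}, Constr. Approx. 51 (2020); arXiv:1712.07899.

\bibitem{KN} G. Kozma and S. Nitzan, \emph{Combining Riesz bases}, Invent. Math. 199 (2015), 267--285.

\bibitem{Landau} H. J. Landau, \emph{Necessary density conditions for sampling and interpolation of certain entire functions}, Acta Math. 117 (1967), 37--52.

\bibitem{Levin} B. Ya. Levin, \emph{Lectures on Entire Functions}, Transl. Math. Monogr. 150, Amer. Math. Soc., 1996.

\bibitem{LS} Yu. Lyubarskii and K. Seip, \emph{Sampling and interpolating sequences for multiband-limited functions and exponential bases on disconnected sets}, J. Fourier Anal. Appl. 3 (1997), 597--615.

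\bibitem{MM} B. Matei and Y. Meyer, \emph{Simple quasicrystals are sets of stable sampling}, Complex Var. Elliptic Equ. 55 (2010), 947--964.

\bibitem{MV} H. L. Montgomery and R. C. Vaughan, \emph{Hilbert's inequality}, J. London Math. Soc. (2) 8 (1974), 73--82.

\bibitem{OU} A. Olevskii and A. Ulanovskii, \emph{Functions with Disconnected Spectrum}, Univ. Lecture Ser. 65, Amer. Math. Soc., 2016.

\bibitem{Seip} K. Seip, \emph{On the connection between exponential bases and certain related sequences in $L^2(-\pi,\pi)$}, J. Funct. Anal. 130 (1995), 131--160.

\end{thebibliography}

\end{document}
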